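# A SHORT PROOF OF THE STRUCTURE THEOREM FOR BASIC FEASIBLE GRAPHS IN DISTRIBUTION NETWORKS

Claude

*Autonomous unpublished manuscript*

Fang and Qi described the graphs of the feasible bases of the uncapacitated minimum distribution cost problem with one source and positive demands. In this paper, we prove all five parts of their theorem directly from the definition of a basis. The main assertion, connectivity, is obtained in one step by giving every node a small extra demand. No flow tracing, matrix decomposition or network simplex theory is needed.

*Keywords:* Network flow; Distribution network; Basic feasible graph; Perturbation

## 1 INTRODUCTION

A basis of an ordinary network flow problem is a spanning tree [1]. When some nodes must split their inflow in fixed ratios, the graph of a basis may contain cycles. Such models were studied as processing networks by Koene [7] and by Chen and Engquist [3], and as manufacturing networks by Fang and Qi [5]. The main structural result of [5], Theorem 6.1 there, describes the graph of a feasible basis of the minimum distribution cost problem and shows in particular that it is connected. Bases and simplex algorithms for these networks were studied further in [8–10].

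The proof of connectivity in [5] has two stages. First, the nodes that carry flow are joined to the source by following the flow, a step which needs care because a feasible flow may contain circulations. Second, the remaining nodes are handled by putting the basis matrix in block diagonal form and finding dependent rows. The assertion on cycles is referred to network simplex theory, and the assertion on splitting nodes is read off from the constraint matrix without details. Kaul and Rumpf [6, Section 4.2] also use a block decomposition to prove connectivity in a related model.

In this paper, we replace the two stages by one observation. After a small increase of all demands, every node other than the source receives more than it sends, and no component of a graph can consist of such nodes only. The assertions on cycles and on splitting nodes then take a few lines each, being the uniqueness and the existence of solutions of a nonsingular system.

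The tools are classical. Perturbation of the right-hand side is a standard remedy for degeneracy [2], and in networks it is closely related to the strongly feasible trees of Cunningham [4]. Pushing flow around a cycle is a textbook argument [1]. Summation over a component and the final count of arcs already occur in [5]. Our contribution is the shorter route to the theorem. We have not consulted the full texts of [3, 7–10], so our comparison of proofs is limited to [5, 6].

The problem is stated in Section 2 and the theorem is proved in Section 3. Section 4 contains some final remarks.

## 2 MINIMUM DISTRIBUTION COST PROBLEM

Let $G=(N,A)$ be a directed network with $n$ nodes. Write $E(i)=\{j:(j,i)\in A\}$ and $L(i)=\{j:(i,j)\in A\}$. The nodes are of four kinds.

1. The *source* $s$ has $E(s)=\emptyset$ and is fed by a supply $x_s$.
2. The *O-nodes*, forming the set $N_O$, pass on the flow they receive.
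3. The *T-nodes* form a nonempty set $N_T$. Each $j\in N_T$ has $L(j)=\emptyset$, a demand $d_j>0$ and a slack variable $t_j$.
4. The *D-nodes* form the set $N_D$. Each $i\in N_D$ has one input arc $(i^*,i)$ and splits its flow in ratios $k_{ij}>0$, $j\in L(i)$, which add up to 1.

Put $d_i=0$ for $i\notin N_T$. For arc flows $x_{ij}$, the *net inflow* of node $i$ is

$$f_i=\sum_{j\in E(i)}x_{ji}-\sum_{j\in L(i)}x_{ij}.$$

For each D-node $i$, let $\bar L(i)$ be $L(i)$ with one element removed, and let $q=\sum_{i\in N_D}|\bar L(i)|$. Problem (6.1) of [5] minimizes a linear cost over the nonnegative solutions $(x,t)$ of the $n+q$ equations

$$f_s+x_s=d_s,\qquad f_i=d_i\quad\forall i\in N_O\cup N_D,\qquad f_j-t_j=d_j\quad\forall j\in N_T, \tag{2.1}$$

$$x_{ij}=k_{ij}x_{i^*i}\quad\forall i\in N_D,\ j\in\bar L(i). \tag{2.2}$$

The cost will play no role. Since $d_i=0$ at a D-node and its ratios add up to 1, the equation left out of (2.2) follows from the others. Thus

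$$x_{ij}=k_{ij}x_{i^*i}\quad\forall i\in N_D,\ j\in L(i). \tag{2.3}$$

As in [5], a *basis* $B$ is a set of $n+q$ variables whose columns in (2.1)–(2.2) form a nonsingular matrix. Nonsingularity says the following.

> **(∗)** For any vector $d\in\mathbb R^N$ and any values of the nonbasic variables, the system (2.1)–(2.2) has exactly one real solution. This solution depends linearly on these data.

The *basic solution* is the one obtained from the given demands by setting the nonbasic variables to zero. If it is nonnegative, $B$ is *feasible*. The *basic feasible graph* $G_B$ then has node set $N$ and the basic arcs of $A$ as its arcs. The variable $x_s$ and the basic slacks are drawn as arcs with only one end, entering $s$ and leaving T-nodes, respectively. Cycles and components are taken without regard to direction. A node is *active* if positive flow passes through it, and *idle* otherwise.

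## 3 BASIC FEASIBLE GRAPH

THEOREM 3.1 (Structure of Basic Feasible Graphs [5, Theorem 6.1]) *Let $B$ be a feasible basis of* (2.1)–(2.2), *possibly degenerate, with basic solution $(x,t)$ and with $p_B$ basic slack variables. Then,*

(i) *the source and every T-node are active;*

(ii) *$G_B$ is a connected graph on the whole of $N$;*

(iii) *every cycle of $G_B$ passes through a D-node;*

(iv) *each D-node meets at most one nonbasic arc, and it is idle if it meets one;*

(v) *$G_B$ consists of a spanning tree of $G$, rooted at $s$ by the supply arc and carrying $p_B$ exiting slack arcs at T-nodes, together with $q-p_B$ further arcs.*

*Proof* (i) Each T-node $j$ receives $f_j=d_j+t_j>0$. The net inflows of all nodes add up to zero, so $x_s=-f_s=\sum_{j\in N_T}f_j>0$.

(ii) Raise every $d_i$ by $\varepsilon>0$, keep the nonbasic variables at zero, and take the solution given by (∗). For small $\varepsilon$, every node other than $s$ has positive net inflow: it equals $\varepsilon$ at O-nodes and D-nodes, and it stays positive at T-nodes by (i) and continuity. But only basic arcs carry flow, so the net inflows over any component of $G_B$ add up to zero. Hence every component contains $s$.

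(iii) Suppose a cycle of $G_B$ avoids the D-nodes. Sending one unit around it changes no net inflow, no variable in (2.2) and no nonbasic variable. This contradicts uniqueness in (∗).

(iv) By (2.3), in every real solution for the given demands, the flows on the arcs at a D-node are all zero or all nonzero. If two of these arcs were nonbasic, (∗) would allow us to give them the values 0 and 1, which is impossible. If one is nonbasic, its flow in $x$ is zero, so the node is idle.

(v) By (i), $x_s$ is basic. The $n+q$ basic variables are therefore $x_s$, the $p_B$ slacks, and $(n-1)+(q-p_B)$ arcs of $A$. By (ii), some $n-1$ of these arcs form a spanning tree, which we root at $s$. ■

Note that the perturbed solution in (ii) may have negative entries. This does no harm, since an arc inside a component contributes $x_{ij}-x_{ij}=0$ to the sum whatever its sign. Also note that, once a feasible basis is given, the proof uses none of the further assumptions of [5]: connectedness of $G$, reachability of the nodes, and the absence of directed cycles through D-nodes.

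As an example, let $G$ be a single arc from $s$ to a T-node 1. Then $\{x_s,t_1\}$ is a basis with a disconnected graph, and its basic solution has $t_1=-d_1$. This basis is infeasible for $d_1>0$, and it would be feasible if $d_1=0$ were allowed. Hence neither feasibility nor positivity of the demands can be dropped from (ii). The proof of (ii) uses them only through the inequalities $f_j>0$ at the T-nodes.

## 4 FINAL REMARKS

We have derived the whole of Theorem 6.1 of [5] from flow conservation, the splitting ratios and property (∗). The theorem describes the shape of a feasible basis, but it does not imply that the basic solution can be computed by removing leaves, as proposed in Section 7 of [5].

To see this, join $s$ to two D-nodes 1 and 2, and join each of these to two T-nodes 3 and 4. Let

$$k_{13}=k_{24}=\tfrac23,\qquad k_{14}=k_{23}=\tfrac13,\qquad d_3=d_4=3,$$

so that $n=5$ and $q=2$. With both slacks at zero, the constraints reduce to the nonsingular system

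$$2x_{s1}+x_{s2}=9,\qquad x_{s1}+2x_{s2}=9.$$

Thus $x_s$ and the six arcs form a feasible basis, with $x_{s1}=x_{s2}=3$. Its graph is a spanning tree plus two arcs, as Theorem 3.1 requires. However, each T-node meets two basic arcs and no D-node meets a nonbasic arc, so there is no leaf in the sense of [5]. Algorithm 7.1 of that paper cannot start, and Theorem 7.1 there, which asserts that the algorithm is well defined, fails as stated. We claim no priority for this observation. Later computational procedures for these networks are given in [8–10].
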